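# Probabilistic Total Store Ordering with Restricted Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under *Probabilistic Total Store Ordering (PTSO)*, each instruction is followed by a random memory update. For uniformly chosen updates, Abdulla et al. showed that almost-sure and almost-never (repeated) reachability are decidable, and that (repeated) reachability probabilities and expected costs can be approximated. They also stated that these results extend to all *left-biased* update policies, which tend to shrink large buffers. We refute this extension and determine how far the results go for *admissible* policies. These are the computable left-biased policies that allow all empty and single-message updates, and under which the possibility of an update depends only on the lengths of the buffers it touches and the amounts it removes. We prove two dichotomies. (i) *Arbitrary Programs*: the problems are solvable exactly when the policy forbids no update at all. Otherwise, even probability 0 cannot be distinguished from probability 1. (ii) *Single-Writer Programs*: suppose the only restriction is that a buffer of length $n$ must retain at least $g(n)$ messages, with $g$ computable and nondecreasing. Then the problems are solvable exactly when the inverse of $g$ has no multiply-recursive upper bound. Both lower bounds use a timing channel that bypasses the store buffers.

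## 1 Introduction

Total Store Ordering (TSO) lets a process continue before its writes have reached the memory. Pending writes wait in an unbounded FIFO buffer, one for each process. Automata with a FIFO queue are Turing powerful, and yet reachability under TSO is decidable [7]. Informally, a program cannot operate a buffer as a reliable queue. A process with a long buffer cannot promptly acknowledge what it reads, so the others cannot tell whether it has missed something.

Abdulla, Atig, Agarwal, Godbole and Krishna [1] built on this decidability result to verify liveness. In their model, PTSO, a random process executes an instruction, and then a uniformly random sequence of pending writes is propagated to the memory. They solve seven verification problems: four qualitative ones, two quantitative ones, and one about expected costs.

The uniform policy can empty all buffers, however long, between two instructions. It is natural to ask for more restrictive policies, such as those that propagate a bounded number of messages per step or serve one buffer at a time. According to [1, Sec. 4.3], it suffices that the policy be *left-biased*: large configurations should shrink with probability bounded away from, and above, $1/2$.

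In this paper we show that left-biasedness does not suffice, and we find the exact condition within the class of *admissible* policies (Sec. 4). The theorems of [1] about the uniform policy are unaffected.

**A Timing Channel** (Sec. 5). Suppose that some update is forbidden. If a process sees the effect of that update between two of its own instructions, it learns that another process has moved in between. We turn this into an acknowledgement mechanism that does not pass through the buffer of the acknowledging process.

**Arbitrary Programs** (Secs. 6 and 7). Under an admissible policy that forbids any update, all seven problems are unsolvable (Theorem 1). For instance, take the uniform policy and forbid only those updates that empty a buffer of exactly 1000 messages and touch no other buffer. For three-process programs, no algorithm can then separate reachability probability 0 from reachability probability 1.

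**Single-Writer Programs** (Sec. 8). When every variable has at most one writer, some restrictions are harmless. We consider admissible policies under which a buffer of length $n$ must retain $g(n)$ messages, and locate the boundary at the multiply-recursive functions (Theorem 2). The problems are unsolvable for $g(n)=\lfloor n/2\rfloor$, for logarithmic $g$, and even when $g$ grows like the inverse Ackermann function. They are solvable when $g$ is bounded, and also for unbounded $g$ that grow slowly enough.

The appendix contains the proofs that are not given in the main text.

## 2 Preliminaries

*Words.* We write $u\sqsubseteq v$ if $u$ is a (scattered) subword of $v$. A sequence $w_0,w_1,\dots$ is *bad* if there are no $i<j$ with $w_i\sqsubseteq w_j$. A relation on words is *rational* if a finite transducer recognizes it. We write $R;R'$ for composition, $R^+$ for transitive closure, and $f^j$ for the $j$-th iterate of a function $f$.

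*Multiply-Recursive Functions.* This class contains the primitive recursive functions and Ackermann's function, and it is closed under composition and primitive recursion. Each of its members is eventually dominated by a fast-growing function $F_{\omega^j}$ with $j\in\mathbb N$, while $F_{\omega^\omega}$ has no multiply-recursive bound [12]. We use two published results.

**Fact 1** ([13, Thm. 5.3]). *Fix a finite alphabet and $r\ge1$. The maximal length of a bad sequence with $|w_i|<m+ri$ is bounded by a multiply-recursive function of $m$.*

The maximal length is computable from the alphabet, $r$ and $m$, since these sequences form a finite tree.

**Fact 2** ([11, Lemma 4], refining [9]). *Let $H=F_{\omega^j}$. There are words $w_{\rm in},w_{\rm out}$, a letter $\#$, and a rational relation of the form $R={\sqsupseteq};\mathsf{Bw};{\sqsupseteq}$ such that, for all $m,n\ge2$,*

$$w_{\rm in}\#^{n}\;R^+\;w_{\rm out}\#^{m}\ \text{ implies }\ n\ge H(m),\qquad\text{and}\qquad w_{\rm in}\#^{H(m)}\;R^+\;w_{\rm out}\#^{m}.$$

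This is the backward half of the cited lemma, for the Hardy function of index $\omega^{\omega^j}$.

*Queue Machines.* A queue machine $\mathcal Q$ has a deterministic finite control and a reliable FIFO queue. It first enqueues a nonempty word. Each transition then dequeues one letter and enqueues one or more letters. Whether $\mathcal Q$ reaches its halting state is undecidable, since it can simulate a Turing machine by rotating the tape (cf. [8]).

## 3 Operational Semantics

We use the model of [1], with the update policy as a parameter.

*Programs.* A program has finitely many processes, shared variables and local registers, over a finite data domain. Its labeled instructions are reads, writes, local assignments, conditional jumps, compare-and-swap (`CAS`), and `term`.

A write appends a message $\langle x,v\rangle$ to the buffer of its process. A read of $x$ returns the newest value for $x$ in that buffer, or the value in memory if there is none. A `CAS` acts directly on the memory, and is enabled only when the buffer of its process is empty. A program is *single-writer* if each variable is the target of write or `CAS` instructions in at most one process.

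*Configurations.* A configuration $\gamma$ gives the current labels, registers, buffers and memory. Its *size* $|\gamma|$ is the number of pending messages. It is *plain* if $|\gamma|=0$. There are finitely many plain configurations.

*Steps.* A step has two parts. First, an enabled process executes one instruction. It is chosen with probability proportional to a fixed positive integer weight. This part is skipped if no process is enabled.

Second, an *update* is performed. An update is a word over the processes, each letter $p$ of which moves the oldest message of $p$ to the memory. An *update policy* assigns to each vector of buffer lengths a distribution over the feasible updates, with computable rational probabilities.

These choices define a Markov chain. Reachability always refers to steps of positive probability.

> **Given:** a program, a configuration $\gamma$, a label $\mathsf l$.
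>
> **Qual_Reach, Qual_Rep_Reach:** Determine whether $\Diamond\mathsf l$, resp. $\Box\Diamond\mathsf l$, has probability 1 from $\gamma$.
>
> **Never_Qual_Reach, Never_Qual_Rep_Reach:** Determine whether it has probability 0.
>
> **Quant_Reach, Quant_Rep_Reach:** Given also $\varepsilon>0$, find $\theta$ such that the probability lies in $[\theta,\theta+\varepsilon]$.
>
> **Exp_Ave_Cost:** Given also positive integer costs for the labels, with $\gamma$ plain and $\mathsf l$ reachable, approximate in the same sense the expected cost of the instructions executed before reaching $\mathsf l$, conditioned on reaching it.

We call these *the seven problems*. The policy is fixed and is not part of the input.

## 4 Admissible Policies: Concepts and Properties

Consider an update that removes $d_p$ messages from the buffer of each process $p$, whose length is $n_p$. Its *profile* is the multiset $\{(n_p,d_p):d_p>0\}$. A policy is *admissible* if it has the following three properties.

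1. *Locality.* There is a set $\mathcal A$ of profiles such that an update has positive probability exactly when its profile is in $\mathcal A$.
2. *Elementary updates.* $\mathcal A$ contains the empty profile and every profile $\{(n,1)\}$.
3. *Left-biasedness.* There are a rational $\beta>1/2$ and a bound $N$, computable from the number of processes, such that a step from a configuration of size greater than $N$ decreases the size with probability at least $\beta$.

A profile outside $\mathcal A$ is a *hole*. The uniform policy is admissible and has no hole. The following policies are admissible and have holes (see Appendix A).

- *Bounded bandwidth.* At most $K\ge2$ messages may leave each buffer. With probability $9/10$, choose uniformly among the longest allowed updates, and otherwise among all allowed updates. This policy also meets the specific constants for left-biasedness in [1, Sec. 8].
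- *One buffer at a time.* Choose a buffer with probability proportional to its length $n$. Propagate a number of its messages that is uniform in $\{0,\dots,n\}$.
- *One missing profile.* For a fixed $n\ge2$, condition the uniform policy on avoiding $\{(n,n)\}$. At every vector of lengths, this changes the distribution by less than $1/n$ in total variation.

Holes do not affect the attractor and tail properties on which [1] relies. For a set $A$ of configurations, let $\widetilde A$ be the set of configurations from which $A$ is unreachable.

**Lemma 1.** *Under an admissible policy:*

*(a) For every set $A$ and initial configuration, the hitting time of $A\cup\widetilde A$ has an exponentially decreasing tail. A tail bound is computable from decision procedures for $A$ and $\widetilde A$.*

*(b) From every configuration, plain configurations are almost surely visited infinitely often.*

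Let **Plain_Reach** be the problem of whether a given plain configuration is reachable from a given configuration. The next lemma isolates what the algorithms of [1] need.

**Lemma 2.** *Fix an admissible policy, and consider either all programs or all single-writer programs. If Plain_Reach is decidable on that class, then the seven problems are solvable on it.*

Without holes, the transition graph is that of classical TSO. In that case Plain_Reach is decidable ([1, Sec. 5], based on [7]).

## 5 A Timing Channel

Fix an admissible policy with a hole $\{(n_1,d_1),\dots,(n_k,d_k)\}$, chosen so that $\sum_i d_i$ is minimal. This sum is at least 2.

Our programs consist of a *controller*, $k$ *timers* $T_i$, and some *carriers* $W_j$. Timers and carriers are called *workers*. The scheduling weights are arbitrary. The carriers hold data in their buffers, and the timers let the controller detect steps of the carriers.

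*Notation.* We use three macros.

- `assume c` evaluates `c`. If it is false, the process *fails* and leaves its current routine.
- `await c` evaluates `c` repeatedly until it is true.
- `x ⇐ v` reads `x` and then uses a `CAS` to replace the value read by `v`. In the absence of interference, this waits for the buffer of the process to empty and stores `v` directly in memory. The `CAS` is its last instruction.

Constants are kept in registers. The values `fill`, `probe`, `drain` and `stop` are nonzero. When values carry a bit, the value 0 carries the bit 0. The controller never issues a buffered write, so it is always enabled.

### 5.1 Attempts

The controller repeatedly runs a routine called the *driver*, while each worker runs a *service loop*.

```
Controller
C0: skip; run the driver until it accepts or fails
    cmd_j ⇐ stop for every carrier j;  ph ⇐ stop
    await ack_p = 1 for every worker p
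    if the driver accepted and ok_p = 1 for every worker p then
        win: skip
    reset variables, ph last
    await ack_p = 0 for every worker p
    reset registers; goto C0

Worker p
P1: reset variables other than ack_p; reset registers; ack_p ⇐ 0
P0: run the service loop until it leaves on stop or fails
    if it left on stop then ok_p ⇐ 1
    await ph = stop; ack_p ⇐ 1
    await ph ≠ stop; goto P1
```

To reset variables, a process uses `⇐` to store 0 in the variables that only it writes. The controller also resets the variables with several writers. Registers are reset to fixed values. The label `P0` marks the first instruction of the service loop and directly follows the `CAS` on `ack_p`.

Let $\gamma_*$ be the plain configuration with the controller at `C0`, all workers at `P0`, all variables 0, and the registers as left by this code. We consider runs from $\gamma_*$.

An *attempt* begins whenever the controller arrives at `C0`. It is *successful* if the controller reaches `win` before returning to `C0`. No process fails in a successful attempt, since a failed worker does not set `ok_p`.

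### 5.2 Ticks

The service loop of $T_i$ and the controller's routine `tick` are as follows.

```
Timer T_i
P0: a := ph; if a = stop then leave; assume a = fill
    z := 1  (d_i times);  u := 1  (n_i - d_i times)
    a := ph; b := ph                    // consecutive instructions
    assume a = fill and b = drain
    h_i ⇐ 1 - h_i; goto P0

tick
1   ph ⇐ fill; ph ⇐ probe
2   a := z; b := CAS(z,1,0)             // consecutive instructions
3   assume a = 0 and b = true
4   assume u = 0 and x_0 = 0 and x_1 = 0
5   ph ⇐ drain; skip  (n_1 + ... + n_k times)
6   e := 1 - e; assume h_1 = ... = h_k = e
7   assume z = 0; u ⇐ 0
```

The register `e` starts at 0. The buffered writes of the carriers store nonzero values in `x_0` and `x_1`.

The checks establish that exactly the transfer described by the hole took place between the two instructions of line 2. They also establish that no timer moved in that interval. The transfer needs at least two updates, so a carrier must have moved.

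Call a configuration *ready* if the timers are at `P0` with empty buffers, each `h_i` equals `e`, and `z`, `u`, `x_0`, `x_1` are 0.

**Lemma 3 (Tick Lemma).**

*(a) Every successful attempt starts in $\gamma_*$, and each of its ticks contains a step of a carrier.*

*(b) From a ready configuration, a tick can be executed without failure of the controller or a timer, and so that it ends in a ready configuration. Moreover, we can arrange that a chosen enabled carrier takes exactly one step, the other carriers take none, and no carrier message is propagated.*

### 5.3 Driving the Carriers

A command to a carrier consists of an alternating bit and a write to perform. We pad the service loop so that each complete pass has exactly $\sigma$ instructions, for an absolute constant $\sigma$. The registers `f` and `f_j` start at 0.

```
Carrier W_j
P0: a := cmd_j; if a = stop then leave
    assume bit(a) ≠ f; f := bit(a)
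    perform the write named in a; goto P0

push_j(x,v)
    f_j := 1 - f_j; cmd_j ⇐ (f_j, x, v); tick  (σ times)
```

The ticks force the carrier to take at least $\sigma$ steps, and the alternating bit prevents it from taking more.

**Lemma 4 (Lockstep Lemma).** *In a successful attempt, until the driver accepts, carriers move only during calls of `push`. During `push_j(x,v)`, the carrier $W_j$ performs exactly one pass, which appends $\langle x,v\rangle$ to its buffer, and no other carrier moves.*

Conversely, Lemma 3(b) lets us schedule each push from a ready configuration in exactly this way, without propagating any carrier message. If the driver then accepts, the attempt can be completed successfully. Each worker reads `stop`, and the buffers are emptied one message at a time while the controller spins in `await`.

Call a driver *proper* if every infinite execution of it calls `push` infinitely often.

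**Lemma 5 (Restart Lemma).** *For a proper driver, every configuration reachable from $\gamma_*$ can reach the start of a new attempt in $\gamma_*$. The events $\Diamond\mathtt{win}$ and $\Box\Diamond\mathtt{win}$ both have probability 1 if a successful attempt exists, and probability 0 otherwise.*

## 6 Qualitative and Quantitative (Repeated) Reachability

Given a queue machine $\mathcal Q$ with nonzero letters, we use one carrier. The driver simulates the control of $\mathcal Q$ and accepts when $\mathcal Q$ halts. With $i=j\bmod2$, it implements the queue operations as follows.

```
j-th enqueue of a:  push_1(x_i, a)
j-th dequeue:       a := x_i; assume a ≠ 0; assume CAS(x_i,a,0)
                    assume x_(1-i) = 0; return a
```

The driver is proper because every transition of $\mathcal Q$ enqueues a letter. Lemma 4 ensures that no letter is lost on entering the buffer. The second variable detects losses on leaving it, a device similar to that of [15].

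**Lemma 6.** *A successful attempt exists if and only if $\mathcal Q$ halts.*

By Lemmas 5 and 6, the probabilities of $\Diamond\mathtt{win}$ and $\Box\Diamond\mathtt{win}$ are 1 if $\mathcal Q$ halts and 0 otherwise. Hence the four qualitative problems are undecidable, and the two quantitative problems are unsolvable for every fixed $\varepsilon<1$.

## 7 Expected Average Costs

Exp_Ave_Cost comes with the promise that the target is reachable, so it needs a separate argument. We compensate for the small probability of one success by waiting for a second one.

Give the controller a register `again`, initially false and never reset. After the test that guards `win`, let it proceed as follows.

- If `again` is false, it jumps to `done: term` after an unsuccessful attempt. After a successful one, it sets `again` and continues.
- If `again` is true, it executes `pay: skip`. It then jumps to `done` after a successful attempt, and continues otherwise.

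By Lemma 5, `done` is reachable from every reachable configuration. By Lemma 1(a), it is reached almost surely and in finite expected time.

Let $q$ be the success probability of an attempt that starts in $\gamma_*$. It does not depend on `again`, which is not read before the test. If $\mathcal Q$ does not halt, then $q=0$ and `pay` is never executed.

If $\mathcal Q$ halts, then $q>0$. By Lemma 3(a), each later attempt has conditional success probability $q$ or 0, according to the configuration in which it starts. So after a first success, at least $1/q$ further attempts are made on average. The expected number of executions of `pay` is therefore at least $q\cdot(1/q)=1$.

Now compare two cost functions. The first is constantly 1, and the second differs from it only by giving `pay` cost 2. The two expected costs are equal if $\mathcal Q$ does not halt, and differ by at least 1 if it does. Approximating both with $\varepsilon=1/3$ would decide halting.

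Together with Secs. 4 and 6, this proves our first dichotomy.

**Theorem 1.** *Fix an admissible policy.*

1. *If it has no hole, then all seven problems are solvable.*
2. *If it has a hole, then none of them is solvable. This holds for programs with $k+2$ processes, where $k$ is the number of buffers in a hole that removes the fewest messages. The six reachability problems remain unsolvable when the probability is promised to be 0 or 1. Exp_Ave_Cost remains unsolvable when the target is promised to be reached almost surely.*

Three processes suffice for bounded bandwidth and for one missing profile. Four suffice for one buffer at a time.

## 8 Single-Writer Programs

The dequeue operation of Sec. 6 erases variables that the carrier writes. We now consider programs in which this is impossible.

A *retention function* is a computable nondecreasing $g:\mathbb N\to\mathbb N$ with $g(0)=0$ and $g(n)<n$ for $n\ge1$. A policy *has retention $g$* if $\mathcal A$ consists of the profiles all of whose pairs satisfy $n-d\ge g(n)$. The *inverse* of $g$ is

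$$G(m)=\min\{n:g(n)>m\}\in\mathbb N\cup\{\infty\}.$$

The uniform policy has retention 0, and bounded bandwidth has retention $\max(0,n-K)$. Whenever $g(n)\le n/2$, we obtain an admissible policy with retention $g$ as follows. Each buffer retains a uniformly random number of messages between $g(n)$ and $n$, and the removed messages are interleaved uniformly.

### 8.1 Plateaus

For $M\ge1$, let $g_M(n)=g(\min(n,M))$. Retention $g_M$ allows every update that retention $g$ allows. Under $g_M$, a single-writer program is monotone for a variant of the subword ordering, which bounds the length of shortest paths.

**Lemma 7 (Short Paths).** *From a single-writer program and $M\ge1$ one can compute a number $B(M)$ with the following property. Under retention $g_M$, if a configuration can reach a given plain configuration, then it can do so within $B(M)$ steps. For each fixed program, $B$ has a multiply-recursive upper bound.*

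This gives an algorithm for Plain_Reach under retention $g$. Given a source $\gamma$ and a plain target $\gamma'$, put $M_0=\max(1,|\gamma|)$.

1. Search for $M\ge M_0$ with $g(M+B(M))=g(M)$.
2. Answer yes exactly when $\gamma'$ is reachable from $\gamma$ within $B(M)$ steps.

For correctness, suppose that $\gamma'$ is reachable under $g$. Then it is reachable under $g_M$, and hence by a path of at most $B(M)$ steps. No buffer on that path exceeds length $M+B(M)$. The functions $g$ and $g_M$ agree up to that length, so the path is also legal under $g$.

For termination, suppose that the search fails. Let $f$ be a multiply-recursive upper bound on $M\mapsto M+B(M)$. Then $g(f(M))>g(M)$ for all $M\ge M_0$. Hence $G(m)\le f^{m+1}(M_0)$, which is a multiply-recursive bound on $G$. So the algorithm terminates whenever $G$ has no such bound.

### 8.2 Decreasing Blocks

Now suppose that $G$ has a multiply-recursive bound. In particular, $G$ is finite.

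*A single-writer tick.* Let $n=G(0)$, so that $n\ge2$, $g(n)\ge1$ and $g(n-1)=0$. We use one timer and change Sec. 5.2 as follows.

- The buffered writes of the timer are `z := 1; ...; z := n`. It executes `z ⇐ 0` just before changing `h_1`.
- Lines 2–4 of `tick` become `a := z; b := z; assume a = 0 and b = n`. Line 7 is dropped.

No update can empty a buffer of length $n$, whatever it does to the other buffers. Two updates can, by removing one message and then $n-1$. Lemmas 3–5 therefore remain true, with the conditions on `u`, `x_0` and `x_1` omitted (see Appendix B).

We use three carriers. Carrier $W_j$ is the only writer of a variable `y_j`, so the whole program is single-writer.

*Choices.* To flip a coin, the driver pushes the complement of its previous bit to `y_1` and then reads `y_1`. Either outcome can be obtained, by propagating the message just before or just after the read. The driver may thus be nondeterministic.

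*A lossy channel.* The $j$-th send of a letter $a$ pushes $(a,j\bmod2)$ to `y_2`. A receive reads `y_2` and assumes that its bit differs from the last one received, initially 0. The received messages have strictly increasing indices, so they form a subsequence of those sent. Every loss-free behavior can be obtained by propagating one message before each receive.

The channel holds a word followed by an end marker. A *sweep* simulates a transducer, receiving its input up to the marker and sending its output. It then assumes that the transducer accepts and sends a new marker. The new marker is sent only after the old one has been received, so the input of a sweep is a subword of the word previously stored. We flip a coin in every loop of the driver, which makes it proper.

*A reliable queue.* We represent each letter of the queue by a block of identical messages in the buffer of $W_3$. Each block is so much longer than all later blocks together that it cannot leave the buffer within $D$ steps. The constant $D$ is specified below and depends only on $G(0)$.

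Choose $H$ as in Fact 2, and $m_0\ge2$, such that

$$H(m)\ge G^D(2m)+D\qquad\text{for all }m\ge m_0.\tag{1}$$

This is possible because $G$ is nondecreasing and has a multiply-recursive bound. The driver first stores $w_{\rm in}\#^{L_0}$ in the lossy channel, for a guessed $L_0\ge2$. It then simulates $\mathcal Q$, accepting when $\mathcal Q$ halts.

- The $j$-th *enqueue*, of a letter $a$, performs one or more sweeps for $R$. It then performs a sweep that accepts only inputs $w_{\rm out}\#^L$ with $L\ge m_0$ and outputs $w_{\rm in}\#^L$. For each of these $L$ letters $\#$, it pushes $(a,j\bmod2)$ to `y_3`. These messages form *block $j$*, of length $L_j=L$.
- A *dequeue* first idles for a guessed number of coin flips. It then reads `y_3`, assumes that its bit differs from a register `t`, flips `t`, and returns the letter read. The register `t` starts at 0.
- A *poll* reads `y_3` and assumes that its bit equals `t`.

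We insert a poll before every statement of the driver. For this purpose, a push counts as one statement, and so does the part of a dequeue that follows the idling.

Call each read of `y_3` by the driver an *observation*. Between consecutive observations, the controller performs at most one push and a bounded number of other instructions. In a successful attempt, such an interval contains at most $\sigma$ carrier steps and meets at most $\sigma+1$ passes of the timer (Appendix B). Its length is therefore at most a constant $D$ that depends only on $G(0)$. In particular, $D$ is independent of $H$ and $\mathcal Q$, so the choice (1) is not circular.

Losses in the auxiliary channel can only make later blocks shorter, which preserves the separation between blocks.

**Lemma 8 (Block Lemma).** *This driver has a successful attempt if and only if $\mathcal Q$ halts.*

The conclusions of Secs. 6 and 7 now follow with Lemma 8 in place of Lemma 6. Combining them with Sec. 8.1 and Lemma 2 gives the second dichotomy.

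**Theorem 2.** *Fix an admissible policy with retention $g$, and let $G$ be the inverse of $g$.*

1. *If $G$ has no multiply-recursive upper bound, in particular if $g$ is bounded, then all seven problems are solvable for single-writer programs.*
2. *Otherwise none of them is solvable, even for single-writer programs with five processes and under the promises of Theorem 1.*

**Related Work.** The closest positive results are [1] and its extension to other memory models and to $\omega$-regular properties [2]. Both reduce probabilistic questions to reachability in the underlying transition system. Lemmas 1 and 2 recast arguments from [1] and from the theory of decisive and eager Markov chains [4, 5].

For probabilistic lossy channels, undecidability is known when losses are so rare that a channel can grow forever [3]. Our lower bounds have a different cause. All our chains have a finite attractor with exponential return-time tails, and it is the underlying reachability problem that becomes undecidable.

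Earlier undecidability results for TSO concern liveness without probabilistic fairness [7, 16] and games [14, 15]. The game reductions are the closest to ours. They simulate a perfect channel by a store buffer, using the turn structure and a protocol that detects losses. Our setting has no opponent and no turns, so the program has to enforce the schedule itself.

Lemma 7 combines the memory snapshots of [7] with backward reasoning for lossy channels [6, 13]. Inverse Hardy computations were developed in [9, 11] for complexity lower bounds. We use them to construct a reliable queue of unbounded length.

## 9 Conclusions, Discussions, and Perspectives

Among admissible policies, the results of [1] hold for all programs exactly when every update remains possible. For single-writer programs under retention policies, they hold exactly when the inverse of the retention function escapes every multiply-recursive bound.

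*Refined Probability Distributions.* A policy estimated from hardware measurements may give probability zero to updates that were never observed. For admissible policies, Theorem 1 shows that this already destroys solvability. Mixing in a small amount of the uniform policy restores it.

*Idle Steps.* The timing channel depends on updates being tied to instructions, as they are in PTSO. If a program contains a process that only executes an endless loop of jumps, then any update can be split into single-message updates that follow these jumps. Holes then have no effect on reachability.

*Other Policies.* We leave open the case of two processes, as well as policies that are not local or that forbid some elementary updates.

## References

1. P. A. Abdulla, M. F. Atig, R. A. Agarwal, A. Godbole, S. Krishna. Probabilistic total store ordering. ESOP 2022. arXiv:2201.10213.
2. P. A. Abdulla, M. F. Atig, A. Godbole, S. Krishna, M. Vahanwala. Unified fairness for weak memory verification. arXiv:2305.17605. Preliminary version in CAV 2023.
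3. P. A. Abdulla, C. Baier, S. P. Iyer, B. Jonsson. Simulating perfect channels with probabilistic lossy channels. Inf. Comput. 197, 2005.
4. P. A. Abdulla, N. Ben Henda, R. Mayr. Decisive Markov chains. LMCS 3(4), 2007.
5. P. A. Abdulla, N. Ben Henda, R. Mayr, S. Sandberg. Eager Markov chains. ATVA 2006.
6. P. A. Abdulla, B. Jonsson. Verifying programs with unreliable channels. Inf. Comput. 127, 1996.
7. M. F. Atig, A. Bouajjani, S. Burckhardt, M. Musuvathi. On the verification problem for weak memory models. POPL 2010.
8. D. Brand, P. Zafiropulo. On communicating finite-state machines. J. ACM 30, 1983.
9. P. Chambart, Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.
10. M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. Seminar on Stochastic Analysis, Random Fields and Applications VI, 2011.
11. P. Karandikar, S. Schmitz. The parametric ordinal-recursive complexity of Post embedding problems. FoSSaCS 2013. Numbering as in arXiv:1211.5259.
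12. M. H. Löb, S. S. Wainer. Hierarchies of number-theoretic functions I, II. Arch. Math. Logik Grundlagenforsch. 13, 1970.
13. S. Schmitz, Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's lemma. ICALP 2011. Numbering as in arXiv:1103.4399.
14. S. Spengler. Reachability and safety games under TSO semantics. arXiv:2405.20804.
15. S. Spengler, S. Sil. TSO games: on the decidability of safety games under the total store order semantics. arXiv:2309.02862.
16. C. Wang, G. Petri, Y. Lv, T. Long, Z. Liu. Decidability of liveness on the TSO memory model. arXiv:2107.09930.

## A Admissible Policies: Proofs for Sec. 4

**The examples.** Only left-biasedness needs checking. An instruction adds at most one message, so it suffices that at least two messages are propagated with high probability. Let $s$ messages be pending in $r$ buffers.

- Under bounded bandwidth, at least two are propagated with probability at least $9/10$ when $s\ge2$.
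- With one buffer at a time, at most one is propagated with probability at most $\sum_p\frac{n_p}{s}\cdot\frac{2}{n_p+1}\le 2r/s$.
- Every update of length less than $s$ can be extended, so the number of updates of length $j$ is nondecreasing for $j\le s$. The uniform policy thus gives lengths 0 and 1 a total probability of at most $2/(s+1)$.
- If exactly $m$ buffers have length $n$, then $m$ out of at least $mn+1$ updates have profile $\{(n,n)\}$. Conditioning removes mass less than $1/n$, and so at most doubles the preceding bound.
- For the policy of Sec. 8 with $g(n)\le n/2$, the longest buffer releases at most one message with probability at most $4r/s$.

**Proof of Lemma 1.** (a) We use a standard weighted drift argument (cf. [10]). Choose a rational $\eta>1$ with $\kappa=\beta/\eta+(1-\beta)\eta<1$. Put $V(\gamma)=\eta^{|\gamma|}$ and $c=\eta^{N+1}/(1-\kappa)$.

Let $X_t$ be the chain. The size grows by at most one per step, so $\mathbb E_\gamma V(X_1)\le\kappa V(\gamma)+\eta^{N+1}$. Hence $\mathbb E_\gamma V(X_t)\le\kappa^tV(\gamma)+c$.

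Let $\tau$ be the hitting time of $A\cup\widetilde A$, a set that is reachable from every configuration. The set $S=\{V\le8c\}$ is finite. So there are $t_0$ and $\mu\in(0,1]$ such that $\kappa^{t_0}\le1/2$ and $\Pr_\gamma(\tau\le t_0)\ge\mu$ for all $\gamma\in S$. Given the decision procedures, both can be found by enumerating paths.

Put $\Phi=1+\mu V/(2c)$. Then

$$\mathbb E_\gamma[\Phi(X_{t_0});\,\tau>t_0]\le\Pr_\gamma(\tau>t_0)+\frac{\mu V(\gamma)}{4c}+\frac\mu2 .$$

On $S$, the first term is at most $1-\mu$. Outside $S$, we have $\mu<\mu V/(8c)$. In both cases the right-hand side is at most

$$1-\frac\mu2+\frac34\cdot\frac{\mu V(\gamma)}{2c}\le\rho\,\Phi(\gamma),\qquad\text{where }\rho=\max(1-\mu/2,\,3/4).$$

Iterating gives $\Pr_\gamma(\tau>jt_0)\le\rho^j\Phi(\gamma)$.

(b) Follow every instruction by a single-message update as long as a message is pending. The size never increases, and it decreases in every step that is not a write. Such steps recur, since every loop contains a jump. So a plain configuration is reachable from everywhere. Now apply (a) repeatedly, with $A$ the set of plain configurations. ∎

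We also use the following standard property of Markov chains. Almost surely, a run that visits a configuration infinitely often also visits infinitely often every configuration reachable from it.

**Proof of Lemma 2.** Replace the statement at $\mathsf l$ by `term`. This preserves the class of programs and all paths up to the first visit to $\mathsf l$, and it makes $\mathsf l$ permanent. By Lemma 1(b), Plain_Reach for the modified program lets us decide two things: membership in the set $Z$ of configurations that cannot reach $\mathsf l$, and reachability of a plain configuration along a path that avoids $\mathsf l$.

Let $F$ be the set of plain configurations that cannot reach a plain configuration in $Z$. This set is finite and computable. Lemma 1(b) and the property above give the following.

- $\Diamond\mathsf l$ has probability 0 iff $\gamma\in Z$. It has probability 1 iff no plain configuration in $Z$ is reachable while avoiding $\mathsf l$.
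- $\Box\Diamond\mathsf l$ has probability 1 iff no plain configuration in $Z$ is reachable.
- $\Box\Diamond\mathsf l$ and $\Diamond F$ coincide almost surely. Indeed, after a visit to $F$, a recurring plain configuration can reach $\mathsf l$. On a run that avoids $F$, a recurring plain configuration can reach $Z$. In particular, $\Box\Diamond\mathsf l$ has probability 0 iff $F$ is unreachable.

For the remaining problems, apply Lemma 1(a) to the set of configurations containing $\mathsf l$ and to $F$. Enumerating paths to a computable depth then approximates both probabilities. The cost of reaching $\mathsf l$ is at most a constant times $\tau$, so the same enumeration approximates the expected cost restricted to $\Diamond\mathsf l$. Dividing by the positive probability of $\Diamond\mathsf l$ solves Exp_Ave_Cost. ∎

## B The Timing Channel: Proofs for Secs. 5 and 6

**Proof of Lemma 3.** (a) *The start.* When the controller resets its variables, every worker has executed `ack_p ⇐ 1`. Thus all buffers are empty, and the workers wait until `ph`, the last variable to be reset, changes. All resets therefore succeed.

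When the controller next arrives at `C0`, every worker has reached `P0`. A worker that has moved further has read 0 from `ph` or `cmd_j`, and is bound to fail. So a successful attempt starts in $\gamma_*$.

*The timers.* Call the change of `h_i` a *report*. We show by induction on $t$ that the $t$-th pass of $T_i$ behaves as follows.

- Its first two reads of `ph` occur in the `fill` phase of tick $t$.
- Its third read occurs after `ph ⇐ drain` in tick $t$.
- Its report precedes the check of `h_i` on line 6 of tick $t$.

By induction, report $t-1$ precedes tick $t$. Line 6 of tick $t$ sees the opposite parity, so report $t$ has occurred by then. Pass $t$ begins after `ph ⇐ drain` in tick $t-1$, or after the start of the attempt if $t=1$. From then until line 6 of tick $t$, the only changes of `ph` are to `fill`, `probe` and `drain`, in this order. The pass reads `fill`, `fill`, `drain`, which proves the claim.

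Pass $t+1$ cannot begin while `ph` is `drain`, since it would fail. Hence the timer buffers are empty on line 7, and `z` and `u` are 0 when the next tick starts.

*The probe.* By the claim, each $T_i$ issues its $n_i$ writes before the `probe` phase. It takes no step during that phase, because two of its consecutive instructions enclose it. The checks give the following information.

- Since `a = 0`, no timer message was propagated before the read on line 2. Here we use that the first message of each timer is for `z`.
- By line 4, no message for `u` and no carrier message was propagated between the two instructions of line 2.
- By line 7, every message for `z` was propagated before the `CAS` on line 2.

If the two instructions of line 2 were executed in consecutive steps, the single update between them would have the hole as its profile. So there is another step between them. That step executes an instruction, because the controller is enabled. It belongs neither to the controller nor to a timer, and hence to a carrier.

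(b) Use empty updates except where stated. During the `fill` phase, run each timer through its second read of `ph`. After the read on line 2, propagate one message of $T_1$.

Next, let the chosen carrier take one step, and propagate the remaining $\sum_id_i-1$ messages for `z`. This update is allowed by the minimality of the hole. The `CAS` and the checks on lines 3 and 4 now succeed.

During the `skip` instructions, propagate the messages for `u` one at a time. Finally, run each timer back to `P0` and execute lines 6 and 7. ∎

*The variant of Sec. 8.2.* The arguments for the start and for the timers are unchanged, with the timer itself resetting `z`. In the probe, the values 0 and $n$ show that the timer buffer went from length $n$ to length 0. This needs two updates because $g(n)\ge1$. In (b), the second update is allowed because $g(n-1)=0$. The next two proofs apply to both variants.

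**Proof of Lemma 4.** Call a carrier *resting* if it is at `P0` and its register `f` equals the bit of its command. All carriers rest in $\gamma_*$. A resting carrier that moves reads a stale command and is bound to fail. So in a successful attempt it does not move.

Suppose that all carriers rest when `push_j` is called. After the new command is stored, only $W_j$ can move. It can take at most $\sigma$ steps, after which it rests again. By Lemma 3(a), the $\sigma$ ticks contain at least $\sigma$ carrier steps. So $W_j$ completes exactly one pass during the call, and all carriers rest at its end. ∎

**Proof of Lemma 5.** Suppose that the controller is in the driver. Schedule only the controller, with empty updates. The variables `h_i` stay fixed, so line 6 cannot succeed twice. Since the driver is proper, the controller leaves it. It then stores `stop` and reaches its first `await`.

Now run each worker until it has executed `ack_p ⇐ 1`. A worker in its service loop either fails or reads `stop` at its next visit to `P0`. If it is blocked at a `CAS`, empty its buffer by single-message updates while the controller spins.

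Next, run the controller to its second `await`, each worker exactly to `P0`, and the controller to `C0`. The resulting configuration is $\gamma_*$. If the controller was initially outside the driver, first complete the current handshake in the same way. This brings it into the driver.

If a successful attempt exists, then `win` is reachable from $\gamma_*$ by Lemma 3(a), and hence from every reachable configuration. By Lemma 1(b), it is almost surely visited infinitely often. Otherwise `win` is unreachable. ∎

**Proof of Lemma 6.** Consider a successful attempt. By Lemma 4, the $j$-th message of the carrier contains the $j$-th enqueued letter. We show by induction that, at the last read of the $j$-th dequeue, exactly $j$ carrier messages have been propagated and `x_0`, `x_1` are both 0. For $j=0$, take the start of the attempt.

Let $i=j\bmod2$. If message $j+1$ had been propagated before that read, then `x_(1-i)` would be nonzero, because nothing has erased it since the previous dequeue. So at most $j$ messages have been propagated. The test `a ≠ 0` then shows that message $j$ has been propagated and that `a` is its letter. The `CAS` restores 0.

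Thus every dequeue returns the correct letter. Since the driver accepts, $\mathcal Q$ halts.

Conversely, suppose that $\mathcal Q$ halts. Schedule the pushes as described after Lemma 4, and propagate one carrier message just before each dequeue. Every tick starts in a ready configuration, and the attempt succeeds. ∎

## C Single-Writer Programs: Proofs for Sec. 8

**Proof of Lemma 7.** *Snapshots.* Let $\mathcal X_p$ be the set of variables written by $p$. Replace each message of $p$ by the valuation of $\mathcal X_p$ that the memory will hold just after the message is propagated. This is well defined, because only $p$ writes these variables and its `CAS` instructions need an empty buffer.

Buffers are now words over a finite alphabet, with the oldest letter first. An instruction depends on its buffer only through emptiness and the newest letter, and it appends at most one letter. An update removes a prefix of each buffer and copies the last removed letter, if any, to the memory. This representation preserves steps and buffer lengths in both directions, and it leaves plain configurations unchanged. From now on we allow arbitrary words as buffers.

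*Monotonicity.* Write $\gamma\preceq\delta$ if the labels, registers and memory agree, and for each process one of the following holds:

- the two buffers are equal;
- they are $us$ and $u's$ respectively, with $|s|=M$ and $u\sqsubseteq u'$.

We claim that, under $g_M$, every step from $\gamma$ can be matched by a step from $\delta$ that preserves $\preceq$. The instruction can be matched because emptiness and newest letters agree, and appending a common letter preserves the relation.

For the update, consider buffers $us$ and $u's$. Fix an embedding that maps $u$ into $u'$ and $s$ to itself. If the update removes a nonempty prefix of $us$, remove from $u's$ the prefix that ends at the image of its last letter. The memory changes in the same way, and the remainders are related. Both buffers must retain $g(M)$ letters, and the second remainder is at least as long as the first. So the matching update is allowed.

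Fix a plain target, and let $U_i$ be the set of configurations that reach it within $i$ steps under $g_M$. A plain configuration is comparable only to itself, so every $U_i$ is upward closed.

*Small elements.* We claim that every $\gamma\in U_i$ lies above some $\delta\in U_i$ whose buffers have length at most $M+i$. Fix a path of at most $i$ steps from $\gamma$ to the target. In each buffer $us$ of $\gamma$ with $|s|=M$, keep only those letters of $u$ that end a prefix removed by an update of the path. At most $i$ letters of $u$ survive.

Replay the path, ending each removed prefix at the same letter as before. The memory, the newest letters and the emptiness of the buffers are unchanged throughout. An update that ends in $u$ leaves at least $M\ge g(M)$ letters. An update that ends later leaves the same remainder as before, from a buffer that is no longer than before. Since $g_M$ is nondecreasing, all these updates are allowed.

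*The bound.* Suppose that some shortest path to the target has length $L$, and put $U_{-1}=\emptyset$. Then $U_i\setminus U_{i-1}$ is nonempty for $0\le i\le L$. By the two claims, it contains a configuration $\delta_i$ whose buffers have length at most $M+i$. For $i<j$ we have $\delta_i\not\preceq\delta_j$, since otherwise $\delta_j\in U_i$.

Let $r$ be the number of processes. Encode a configuration as a header of length $1+rM$ followed by words $u_1,\dots,u_r$. The header has one letter for the labels, registers and memory, followed by the last $M$ letters of each buffer, padded if necessary. The word $u_p$ is the rest of the buffer of $p$. Use disjoint alphabets for the header and for each $u_p$. The resulting alphabet does not depend on $M$.

An embedding between two codes forces their headers to be equal, and so implies $\preceq$. The codes of the $\delta_i$ therefore form a bad sequence whose $i$-th word has length less than $2+rM+ri$. Let $B(M)$ be the maximal length of such a sequence, and apply Fact 1. ∎

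**Proof of Lemma 8.** *Soundness.* Consider a successful attempt. By Lemma 4, the messages of $W_3$ are exactly the blocks, in order.

The relation $R$ absorbs losses on both sides. So the sweeps between blocks $j$ and $j+1$ give $w_{\rm in}\#^{L_j}\,R^+\,w_{\rm out}\#^{L_{j+1}}$. Fact 2 and (1) yield

$$L_j\ge G^D(2L_{j+1})+D.\tag{2}$$

Since $G(m)>m$, we get $L_j\ge2L_{j+1}$, and hence $\sum_{i>j}L_i\le2L_{j+1}$.

The *current block* is the block of the last propagated message of $W_3$, or block 0 if there is none. We claim that its index increases by at most one between consecutive observations. Otherwise, for some $j$, the index is below $j$ at the first observation and above $j$ at the second.

At the first observation, no message of block $j$ has been propagated, and at most $D$ of them are still to be issued. By (2), the buffer of $W_3$ then has length at least $G^D(2L_{j+1})$.

One step takes a buffer of length $x$ to length at least $g(x)$. Moreover, $g$ is nondecreasing, $g(x)\le x$, and $g(G(m))>m$. So at the second observation the length is at least

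$$g^D\big(G^D(2L_{j+1})\big)>2L_{j+1}.$$

But the buffer then contains only messages of blocks after $j$, of which there are at most $2L_{j+1}$. This contradiction proves the claim.

By the claim and the parity checks, the index is unchanged at every poll and increases by exactly one at every dequeue. So the $j$-th dequeue returns the $j$-th enqueued letter. Since the driver accepts, $\mathcal Q$ halts.

*Completeness.* Suppose that $\mathcal Q$ halts after $J$ enqueues. Put $L_j=H^{J-j}(m_0)$ for $0\le j\le J$. Operate the auxiliary channel without losses. By Fact 2, the sweeps can be chosen to produce exactly these block lengths. Schedule every push as described after Lemma 4.

During the $j$-th dequeue, idle long enough to propagate the rest of block $j-1$, one message after each poll. These polls all see the expected bit. Then propagate the first message of block $j$ immediately before the read of the dequeue. Propagate no other message of $W_3$ until the driver accepts. All assumptions hold, and the attempt can be completed successfully. ∎
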